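\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\SM}{\mathrm{SM}}
\newcommand{\Comp}{\mathit{Comp}[D]}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\ar}{\leftarrow}
\newcommand{\lrar}{\leftrightarrow}

\title{Completion and Explicit Definitions in First-Order Logic Programs:\\
Direct Proofs and Corrected Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answer set programs are often rewritten by naming a part of a rule with a new predicate.
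Lierler justified such rewritings by a first-order Completion Lemma and a Lemma on Explicit Definitions, which she derived from the splitting theorem and the theorem on tight formulas.
We obtain both from the definition of a stable model by one monotonicity argument, using neither of these theorems and no dependency graph.
The Completion Lemma is proved with its hypothesis read as in the original proof.
The two replacement clauses of the Lemma on Explicit Definitions are false as printed.
We give counterexamples and prove corrected clauses, in which the new predicates have no positive nonnegated occurrences outside their definitions.
These cover replacements in rule bodies, and the same argument yields Lierler's theorem on projection with no change to its statement.
\end{abstract}

\section{Introduction}

In answer set programming a search problem is described by a logic program whose answer sets represent its solutions.
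The first encoding that one writes is rarely the most efficient.
A common remedy is to move a part of a rule into a separate rule that defines an auxiliary predicate, and systems {\sc lpopt} \citep{bic16} and {\sc projector} \citep{hip19} do this automatically.
One then has to show that the old and the new answer sets are in one-to-one correspondence.

\citet{lie19} developed tools for such arguments.
Her main results on programs with variables are the \emph{Completion Lemma} and the \emph{Lemma on Explicit Definitions}, from which she derives the correctness of projection.
Their proofs invoke the splitting theorem \citep{fer09}, the theorems on tight formulas and on choice formulas \citep{fer11}, and the replacement theorem of intuitionistic logic.

We give proofs that use only the definition of the stable model operator SM and classical logic.
The idea is as follows.
To test a model for stability, one tries to shrink the old predicates $\bp$ to some $\bu$ and the auxiliary predicates $\bq$ to some $\bv$.
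The rules defining $\bq$ bound $\bv$ from below, and $\bq$ itself bounds $\bv$ from above.
If the test for the rest of the program is increasing in $\bv$, it is enough to try the upper bound, and this gives the Completion Lemma.
If it is decreasing, it is enough to try the lower bound, and this gives the Lemma on Explicit Definitions.

Not everything in the printed statements can be proved.
The hypothesis of the Completion Lemma has to be read in the way its original proof reads it.
Clause (i) of the Lemma on Explicit Definitions tacitly assumes that the old signature contains the symbols used in the definitions.
Clauses (ii) and (iii), on replacing subformulas by auxiliary atoms, are false as printed.
Assuming that no new atom is positive and nonnegated, we prove (ii) and give a necessary and sufficient condition for (iii).
Each of these changes comes with a counterexample to the unchanged statement.
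The theorem on projection needs no change.

\paragraph{Earlier Work.}
Both lemmas originate in the propositional results of \citet{fer05} and \citet{fer11a}.
The closest earlier argument is Ferraris's direct proof of the propositional Completion Lemma, which also rests on monotonicity.
Our Lemma~\ref{lem:star} is not new.
It collects elementary facts that serve as preliminaries in proofs of the splitting theorem; see \citet{fer09} and \citet[Lemmas~1--3]{har16b}.
The simplification is that these facts already suffice, so that the remainder of the proof of splitting and the whole theory of tightness can be omitted.
Eliminating a predicate variable by giving it an extreme value is the idea of Ackermann's lemma \citep{ack35}.

\citet{har16a} proved the correctness of projection for programs without aggregates, working from the definition of SM.
\citet{har16b} used splitting to justify adding infinitary and recursive definitions.
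\citet{cab09} and \citet{lee12} used auxiliary predicates to remove existential quantifiers.

\paragraph{Paper Outline.}
Section~\ref{sec:fo} states the results on programs with variables and compares them with the printed statements.
Section~\ref{sec:prop}, which is independent of it, treats the key result of the propositional part of Lierler's paper, the correctness of a translation of action language $\mathcal C$.
The Appendix contains all proofs.

\section{Programs with Variables}\label{sec:fo}

\subsection{Running Example}

Projecting variable $Y$ out of the rule
\begin{equation}\label{eq:ex}
\mathit{reach}(X)\ar \mathit{reach}(Y),\ \mathit{edge}(Y,X),\ \naf\mathit{blocked}(X)
\end{equation}
produces the rules
\begin{align}
\mathit{reach}(X)&\ar q(X),\ \naf\mathit{blocked}(X),\label{eq:ex1}\\
q(X)&\ar \mathit{reach}(Y),\ \mathit{edge}(Y,X).\label{eq:ex2}
\end{align}
Here $q$ and $\mathit{reach}$ depend positively on each other, so the splitting theorem cannot separate \eqref{eq:ex1} from \eqref{eq:ex2}.
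This recursion causes no extra work in our argument.

\subsection{Preliminaries: Operator SM}

Formulas are first-order, with primitives $\bot,\wedge,\vee,\to,\forall,\exists$, and $\neg A$ stands for $A\to\bot$.
For tuples of predicates, $\bu\le\bp$ denotes componentwise inclusion, and $\bu<\bp$ means that $\bu\le\bp$ and $\bu\ne\bp$.
Given a sentence $F$ and a tuple $\bp$ of distinct predicate constants, \citet{fer11} define $\SM_\bp[F]$ as
\[
F\wedge\neg\exists\bu\,\big(\bu<\bp\wedge F^*(\bu)\big).
\]
The star turns $p_i(\bt)$ into $u_i(\bt)$, leaves other atomic formulas and $\bot$ unchanged, commutes with $\wedge,\vee,\forall,\exists$, and turns $A\to B$ into $(A^*\to B^*)\wedge(A\to B)$.
The \emph{answer sets} of $F$ are the Herbrand models of $\SM_\bp[F]$, where $\bp$ lists all predicates of $F$.

An occurrence of a predicate constant or subformula is \emph{positive} if it lies in the antecedents of an even number of implications, \emph{negative} if the number is odd, and \emph{strictly positive} if it is zero.
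An occurrence of a predicate constant is \emph{negated} if it lies in a subformula $\neg A$, and \emph{nonnegated} otherwise.
An \emph{FOL rule} of $F$ is a strictly positive occurrence of an implication in $F$.
By an occurrence of a tuple we mean an occurrence of one of its members.

Throughout, $\bp$ and $\bq=q_1,\dots,q_n$ are disjoint tuples of distinct predicate constants, and $D$ is a sentence in \emph{Clark normal form} relative to $\bq$:
\[
\bigwedge_{i=1}^n\forall\bx_i\,\big(G_i(\bx_i)\to q_i(\bx_i)\big),
\]
where each $\bx_i$ is a tuple of distinct variables.
Its \emph{completion} $\Comp$ has $\lrar$ in place of the displayed arrows.
We identify the \emph{definition} $G_i$ with the relation it defines and write $\bG$ for $G_1,\dots,G_n$.
Thus $D$ says that $\bG\le\bq$, and $\Comp$ says that $\bG=\bq$.

\subsection{Rewritings}

\begin{theorem}[Completion Lemma]\label{thm:comp}
Let $F$ be a sentence in which $\bq$ has no strictly positive occurrence.
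Assume that $\bq$ has no positive nonnegated occurrence in the antecedent of any FOL rule of $F$, or in any $G_i$.
Then $\SM_{\bp\bq}[F\wedge D]$ is equivalent to each of
\begin{align}
&\SM_{\bp\bq}[F\wedge D]\wedge\Comp,\label{eq:g1}\\
&\SM_{\bp}[F]\wedge\Comp,\label{eq:g2}\\
&\SM_{\bp\bq}\Big[F\wedge\bigwedge_i\forall\bx_i\big(\neg\neg q_i(\bx_i)\to q_i(\bx_i)\big)\Big]\wedge\Comp.\label{eq:g3}
\end{align}
\end{theorem}

Theorem~\ref{thm:comp} does not apply when $F$ is rule \eqref{eq:ex1}, because $q$ is positive and nonnegated in its antecedent.
The next theorem does.
By $H[\bG]$ we denote the result of replacing every atom $q_i(\bt)$ in $H$ by $G_i(\bt)$, renaming bound variables where necessary.

\begin{theorem}[Unfolding]\label{thm:unf}
Let $H$ be a sentence, and assume that $\bq$ does not occur in $\bG$.
Then $\SM_\bp[H[\bG]]\wedge\Comp$ is equivalent
\begin{itemize}
\item[(a)] to $\SM_{\bp\bq}[H\wedge D]$, if $\bq$ has no positive nonnegated occurrence in $H$;
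\item[(b)] to $\SM_{\bp\bq}[H\wedge\Comp]$, with no condition on $H$.
\end{itemize}
\end{theorem}

The condition in (a) holds when $\bq$ occurs only in rule bodies built with $\wedge,\vee,\neg$ and quantifiers, since each such occurrence is negative or negated in $H$.
For the propositional case of (b), see \citet[Proposition~2]{fan21}.

\begin{theorem}[Lemma on Explicit Definitions]\label{thm:def}
Let $F$ be a sentence, and let $\sigma$ be a signature that contains $\bp$ and the symbols of $F$ and $\bG$, but no member of $\bq$.
\begin{itemize}
\item[(i)] Restriction to $\sigma$ is a 1-1 correspondence between the models of $\SM_{\bp\bq}[F\wedge D]$ over $\sigma\cup\bq$ and the models of $\SM_\bp[F]$ over $\sigma$.
\item[(ii)] Let $F^\bq$ result from $F$ by replacing some occurrences of formulas $G_i(\bt)$ by $q_i(\bt)$.
If $\bq$ has no positive nonnegated occurrence in $F^\bq$, then $\SM_{\bp\bq}[F\wedge D]$ is equivalent to $\SM_{\bp\bq}[F^\bq\wedge D]$.
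In any case it is equivalent to $\SM_{\bp\bq}[F^\bq\wedge\Comp]$.
\item[(iii)] Let $F'$ result from $F$ by replacing arbitrary subformulas by atoms $q_i(\bt)$, so that $\bq$ has no positive nonnegated occurrence in $F'$.
Then $\SM_{\bp\bq}[F\wedge D]$ is equivalent to $\SM_{\bp\bq}[F'\wedge D]$ if and only if $\SM_\bp[F]$ is equivalent to $\SM_\bp[F'[\bG]]$.
\end{itemize}
\end{theorem}

\subsection{On the Relation to the Printed Statements}

In the examples below $a$, $b$, $q$ are propositional atoms.

\paragraph{Completion Lemma.}
\citet{lie19} forbids positive nonnegated occurrences of $\bq$ in the FOL rules of $F$.
Her proof takes this to exclude strictly positive occurrences in $F$ and positive dependencies on $\bq$, which is the hypothesis of Theorem~\ref{thm:comp}.
Polarity cannot be counted in the whole implication instead.
If $F$ is $q\to a$, $D$ is $a\to q$, and $\bp$ is $a$, then $\{a,q\}$ satisfies \eqref{eq:g2}, but the only answer set of $F\wedge D$ is empty.
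Facts cannot be exempted either: if $F$ is $q$ and $D$ is $\bot\to q$, then the answer set $\{q\}$ violates $\Comp$.

\paragraph{Clause (i).}
The printed clause takes $\sigma$ to be the signature of $F$.
It is an instance of ours when $\bG$ is over that signature, and it can fail otherwise.
The models $\{a\}$ and $\{a,b,q\}$ of $\SM_{aq}[a\wedge(b\to q)]$ agree on $a$.

\paragraph{Clause (ii).}
The printed clause keeps $D$ and places no condition on the replaced occurrences.
Let $F$ be $a$ and let $D$ be $a\to q$, so that $F^\bq$ is $q$.
The only answer set of $F\wedge D$ is $\{a,q\}$, and that of $F^\bq\wedge D$ is $\{q\}$.
Excluding just the strictly positive occurrences is not enough.
With the same $D$, the set $\{a,q\}$ is an answer set of $((a\to a)\to a)\wedge D$ but not of $((q\to a)\to a)\wedge D$.

The original proof passes from $\SM_\bp[F]\wedge\Comp$ to $\SM_\bp[F^\bq]\wedge\Comp$, and this step can fail even when the clause is true.
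In the running example, let $\bp$ be $\mathit{reach}$ and take a one-element universe in which $\mathit{reach}$, $\mathit{edge}$ and $q$ hold and $\mathit{blocked}$ does not.
This interpretation satisfies the second formula but not the first.

\paragraph{Clause (iii).}
The printed clause allows any subformula of $G_i$ to be replaced by $q_i$.
Let $F$ be $a\wedge(a\to b)$, let $D$ be $a\wedge b\to q$, and let $F'$ be $a\wedge(q\to b)$.
The only answer set of $F\wedge D$ is $\{a,b,q\}$, and that of $F'\wedge D$ is $\{a\}$.
Our clause says that, under the polarity condition, inserting the auxiliary atom is safe exactly when inserting its whole definition is safe.

\subsection{Projection}

A program in the language RASPL-1 \citep{lee08} is identified with the conjunction of its rules, and a rule with the universal closure of an implication.
The consequent is a possibly empty disjunction of atoms.
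The antecedent is a conjunction of literals and of possibly negated formulas that represent counting aggregates.
In a choice rule it also contains the double negation of the head.
The form of the aggregate formulas plays no role below.

Let $\bx$ be a tuple of variables that occur in a rule $R$ only in body literals outside aggregates.
Write $R$ as $\alpha\wedge B\to C$, where $\alpha$ is a conjunction of body literals that includes all those containing a variable from $\bx$.
Let $\by$ list the other variables of $\alpha$, and let $\alpha'$ be a possibly empty conjunction of literals of $\alpha$ that contain no variable from $\bx$.
A \emph{result of projecting $\bx$ out of $R$ using $q$} is the pair of rules
\begin{equation}\label{eq:proj}
q(\by)\wedge\alpha'\wedge B\to C,\qquad\qquad \alpha\to q(\by).
\end{equation}

\begin{theorem}[Projection]\label{thm:proj}
Let $R$ be a rule of a RASPL-1 program $\Pi$, let $\bp$ be a tuple of predicates of $\Pi$, and let $q$ not occur in $\Pi$.
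Let $\Pi'$ be obtained from $\Pi$ by replacing $R$ with \eqref{eq:proj}.
Then restriction to the signature of $\Pi$ is a 1-1 correspondence between the models of $\SM_{\bp q}[\Pi']$ and the models of $\SM_\bp[\Pi]$.
\end{theorem}

No function symbols are added, so answer sets correspond to answer sets.
This is the theorem on which \citet{lie19} bases the correctness of {\sc projector}.

\section{Propositional Programs}\label{sec:prop}

\subsection{Review of Action Language $\mathcal C$}

A definite action description $\Delta$ \citep{lif99} consists of static laws ``\textbf{caused} $l_0$ \textbf{if} $\varphi$'' and dynamic laws ``\textbf{caused} $l_0$ \textbf{if} $\varphi$ \textbf{after} $\psi$''.
The head $l_0$ is a fluent literal or $\bot$, $\varphi$ is a conjunction of fluent literals, and $\psi$ is a conjunction of fluent and action literals.
We identify interpretations with sets of literals.
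A \emph{state} is an interpretation of the fluent names that satisfies $\varphi\to l_0$ for every static law.

For interpretations $s,s'$ of the fluent names and $e$ of the action names, let $\mathit{caused}(s,e,s')$ be the set of heads, possibly including $\bot$, of the static laws with $s'\models\varphi$ and of the dynamic laws with $s'\models\varphi$ and $s\cup e\models\psi$.
A sequence $h=\langle s_0,e_0,\dots,e_{T-1},s_T\rangle$ of such interpretations is a \emph{path} if every $s_t$ is a state and $s_{t+1}=\mathit{caused}(s_t,e_t,s_{t+1})$ for all $t<T$.

\subsection{The Simplified Translation}

Lierler's program $\mathit{simp}_T(\Delta)$ has an atom $l(t)$ for every fluent literal $l$ and $0\le t\le T$, and an atom $a(t)$ for every action name $a$ and $0\le t<T$.
We read $\bot(t)$ as $\bot$, and for an action name $a$ we read $(\neg a)(t)$ as $\naf a(t)$.
The rules are:
\begin{enumerate}
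\item $\bot\ar f(t),(\neg f)(t)$ and $\bot\ar\naf f(t),\naf(\neg f)(t)$, for fluent names $f$ and $t\le T$;
\item for each static law and $t\le T$, the rule with head $l_0(t)$ whose body consists of $\naf\naf l(t)$ for $l$ in $\varphi$;
\item for each dynamic law and $t<T$, the rule with head $l_0(t+1)$ whose body consists of $\naf\naf l(t+1)$ for $l$ in $\varphi$ and $l(t)$ for $l$ in $\psi$;
\item $l(0)\ar\naf\naf l(0)$, for fluent literals $l$;
\item $a(t)\ar\naf\naf a(t)$, for action names $a$ and $t<T$.
\end{enumerate}
As usual, a set $X$ of atoms is an answer set if it is a minimal model of the \emph{reduct}, in which each body element beginning with $\mathit{not}$ is replaced by its truth value in $X$.
For a sequence $h$ as above, let $X_h$ consist of the atoms $l(t)$ with $l\in s_t$ and the atoms $a(t)$ with $a$ true in $e_t$.

\begin{prop}\label{prop:c}
For a definite action description $\Delta$ and a positive integer $T$, the answer sets of $\mathit{simp}_T(\Delta)$ are exactly the sets $X_h$ for paths $h$ of length $T$.
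\end{prop}

\citet{lie19} states this with atoms for the false actions adjoined to both sets.
She reduces it to the theorem of \citet{lif99} on another translation, by means of natural deduction and explicit definitions.
We note that the standard argument of \citet{fag94} proves it directly.

\section{Conclusions}

The Completion Lemma and the corrected Lemma on Explicit Definitions come from the two extreme values that the auxiliary predicates can take in the test for stability.
The argument looks only at the polarity of their occurrences.
For this reason it needs no splitting, and it justifies projection in recursive rules just as in nonrecursive ones.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:fo}}

We argue in an arbitrary fixed interpretation, with $\bu$ and $\bv$ ranging over tuples of relations on its universe.
We write $K^*(\bu,\bv)$ for the star of $K$ relative to $\bp\bq$.
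The star relative to $\bp$ alone is then $K^*(\bu,\bq)$, and we shorten it to $K^*(\bu)$ when $\bq$ does not occur in $K$.

\begin{lemma}\label{lem:star}
Let $K$ be a formula, $\bu\le\bp$, and $\bv\le\bv'\le\bq$.
The following hold for all values of the free variables.
\begin{itemize}
\item[(a)] $K^*(\bp,\bq)\lrar K$ and $K^*(\bu,\bv)\to K$. Hence $(\neg K)^*(\bu,\bv)\lrar\neg K$.
\item[(b)] If $\bq$ has no strictly positive occurrence in $K$, then $K\to K^*(\bp,\bv)$.
\item[(c)] If $\bq$ has no negative nonnegated occurrence in $K$, then $K^*(\bu,\bv)\to K^*(\bu,\bv')$.
If it has no positive nonnegated occurrence, then $K^*(\bu,\bv')\to K^*(\bu,\bv)$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) are proved by induction on $K$, and only the case $A\to B$ is not immediate.
There $K^*$ is $(A^*\to B^*)\wedge K$, which gives (a).
For (b), assume $K$.
Then $A^*(\bp,\bv)$ implies $A$ by (a), hence $B$, hence $B^*(\bp,\bv)$ by the induction hypothesis.

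For (c), use (a) to leave all subformulas $\neg A$ unchanged when forming $K^*$.
The added conjuncts $A\to B$ do not contain $\bv$.
So the occurrences of $\bv$ in the result correspond to the nonnegated occurrences of $\bq$ in $K$, with the same polarity.
In classical logic a formula is increasing in predicates that occur only positively, and decreasing in predicates that occur only negatively.
\end{proof}

Call a pair $(\bu,\bv)$ \emph{admissible} for a sentence $H$ if
\[
\bu\le\bp,\qquad \bG^*(\bu,\bv)\le\bv\le\bq,\qquad\text{and}\qquad H^*(\bu,\bv).
\]

\begin{lemma}\label{lem:key}
Assume that $\bq$ has no strictly positive occurrence in $H$ and no positive nonnegated occurrence in $\bG$.
Then $\SM_{\bp\bq}[H\wedge D]$ holds if and only if $H\wedge\Comp$ holds and no pair admissible for $H$ has $\bu<\bp$.
\end{lemma}

\begin{proof}
Both sides imply $H\wedge D$, so assume it.
Then $D^*(\bu,\bv)$ reduces to $\bG^*(\bu,\bv)\le\bv$.
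Thus $\SM_{\bp\bq}[H\wedge D]$ says that no admissible pair has $\bu<\bp$ and that no admissible pair $(\bp,\bv)$ has $\bv<\bq$.
The second condition amounts to $\bG=\bq$, because $\bG$ is the least $\bv$ for which $(\bp,\bv)$ is admissible.
Indeed, $(\bp,\bG)$ is admissible, since $\bG\le\bq$ by $D$, $\bG^*(\bp,\bG)\le\bG$ by Lemma~\ref{lem:star}(a), and $H^*(\bp,\bG)$ by Lemma~\ref{lem:star}(b).
And if $(\bp,\bv)$ is admissible, then Lemma~\ref{lem:star}(a,c) gives
\[
\bG=\bG^*(\bp,\bq)\le\bG^*(\bp,\bv)\le\bv.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
There is no negative nonnegated occurrence of $\bq$ in $F$.
Otherwise the outermost implication having that occurrence in its antecedent would be an FOL rule, and the occurrence would be positive and nonnegated in this antecedent.

Assume $F\wedge\Comp$ and let $\bu\le\bp$.
If some pair $(\bu,\bv)$ is admissible for $F$, then $F^*(\bu,\bq)$ by Lemma~\ref{lem:star}(c).
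Conversely, if $F^*(\bu,\bq)$, then $(\bu,\bq)$ is admissible, since $\bG^*(\bu,\bq)\le\bG=\bq$.
By Lemma~\ref{lem:key}, $\SM_{\bp\bq}[F\wedge D]$ is therefore equivalent to \eqref{eq:g2}.
In particular it implies $\Comp$, and so it is equivalent to \eqref{eq:g1}.

The conjunction added to $F$ in \eqref{eq:g3} is logically valid.
For $(\bu,\bv)\le(\bp,\bq)$ its star says that $\bv=\bq$, by Lemma~\ref{lem:star}(a).
Hence \eqref{eq:g3} is equivalent to \eqref{eq:g2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unf}]
In case (a) Lemma~\ref{lem:key} applies, because strictly positive occurrences of predicates are positive and nonnegated.
So in both cases the formulas being compared imply $\Comp$, and we may assume $\bG=\bq$.
Then $K[\bG]\lrar K$ for every formula $K$, so we may also assume $H$ and $H[\bG]$.
Moreover,
\begin{equation}\label{eq:sub}
K[\bG]^*(\bu)\ \lrar\ K^*(\bu,\bG^*(\bu))
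\end{equation}
by induction on $K$.
For an atom $q_i(\bt)$ both sides are the star of $G_i(\bt)$.
For an implication the unstarred conjuncts agree, since $K[\bG]\lrar K$.
The other cases are immediate.
Finally, $\bG^*(\bu)\le\bG=\bq$ whenever $\bu\le\bp$, by Lemma~\ref{lem:star}(a).

(a) Let $\bu\le\bp$.
If some pair $(\bu,\bv)$ is admissible for $H$, then $H^*(\bu,\bG^*(\bu))$ by Lemma~\ref{lem:star}(c).
Conversely, if $H^*(\bu,\bG^*(\bu))$, then $(\bu,\bG^*(\bu))$ is admissible.
Now apply \eqref{eq:sub} and Lemma~\ref{lem:key}.

(b) By \eqref{eq:sub}, the star of $H\wedge\Comp$ says that $\bv=\bG^*(\bu)$ and $H[\bG]^*(\bu)$.
Since $\bG^*(\bp)=\bq$, we have $(\bu,\bG^*(\bu))<(\bp,\bq)$ exactly when $\bu<\bp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:def}]
By Theorem~\ref{thm:unf}(a) with $H=F$, formula $\SM_{\bp\bq}[F\wedge D]$ is equivalent to $\SM_\bp[F]\wedge\Comp$.
Every interpretation of $\sigma$ has exactly one expansion to $\bq$ that satisfies $\Comp$.
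This proves (i).
Theorem~\ref{thm:unf} with $H=F^\bq$ proves (ii), since $F^\bq[\bG]$ is $F$ up to the names of bound variables.
Theorem~\ref{thm:unf}(a) with $H=F'$ proves (iii), where the ``only if'' part again uses the existence of the expansion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
The variables $\bx$ are not free in $\alpha'$, $B$ or $C$, and $\alpha'$ consists of conjuncts of $\alpha$.
So the formulas
\begin{equation}\label{eq:quant}
\forall\bx\,(\alpha\wedge B\to C)\qquad\text{and}\qquad(\exists\bx\,\alpha)\wedge\alpha'\wedge B\to C
\end{equation}
are classically equivalent.
The same holds with $\alpha,\alpha',B,C$ starred, and therefore the stars of the two formulas are equivalent as well.
Thus their universal closures are interchangeable as conjuncts under SM.
In the same way, with $\alpha'$ and $B$ empty and $q(\by)$ as $C$, the second rule of \eqref{eq:proj} is interchangeable with the sentence $\forall\by\,((\exists\bx\,\alpha)\to q(\by))$.

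Take this sentence as $D$ and the rest of $\Pi'$ as $H$.
The only occurrence of $q$ in $H$ is negative, and $H[\bG]$ is $\Pi$ with the first formula of \eqref{eq:quant} replaced by the second.
By Theorem~\ref{thm:unf}(a), $\SM_{\bp q}[\Pi']$ is equivalent to $\SM_\bp[\Pi]\wedge\Comp$.
Every interpretation of the signature of $\Pi$ has exactly one expansion to $q$ that satisfies $\Comp$.
\end{proof}

\subsection{Proof for Section~\ref{sec:prop}}

\begin{proof}[Proof of Proposition~\ref{prop:c}]
Let $S(X)$ be the set of heads, possibly including $\bot$, of the rules whose bodies are true in $X$.
We claim that $X$ is an answer set if and only if $S(X)=X$.
Note that $X$ satisfies its reduct exactly when $S(X)\subseteq X$.
In that case $S(X)$ also satisfies this reduct, so minimality forces $S(X)=X$.
Conversely, let $S(X)=X$ and $Y\subsetneq X$, and choose an atom of $X\setminus Y$ with the least time argument.
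It is the head of a rule of the reduct whose body is true in $X$.
All atoms in that body have smaller time arguments, so they lie in $Y$, and $Y$ violates the rule.
This proves the claim.

The sets satisfying group 1 are exactly the sets $X_h$ for arbitrary sequences $h$ of interpretations.
For such a set, groups 4 and 5 contribute to $S(X_h)$ precisely the fluent atoms of $X_h$ at time $0$ and its action atoms.
Group 2 at time $0$ contributes nothing outside $X_h$ exactly when $s_0$ is a state.
The remaining rules contribute $l(t+1)$ for $l\in\mathit{caused}(s_t,e_t,s_{t+1})$ and $t<T$.
Hence $S(X_h)=X_h$ if and only if $s_0$ is a state and $s_{t+1}=\mathit{caused}(s_t,e_t,s_{t+1})$ for all $t<T$.
These equalities make each $s_{t+1}$ a state, so the condition says that $h$ is a path.
\end{proof}

\end{document}
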